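# The Simulation Cost of Global Optimization over Integer Points When Good Solutions Are Clustered

Claude

*Autonomous unpublished manuscript*

We study the number of replications needed to select, with probability $1-\alpha$, a solution within $\delta$ of the global optimum over the integer points of a polytope in $q$ variables. Every response surface has a finite *cluster ratio* $\kappa$. Concave surfaces have ratio 2, and the ratio can stay bounded when a constant fraction of the solutions are local optima. Given $\kappa$, a range $[0,R]$ for the means and a sub-Gaussian noise parameter $\sigma$, our procedure takes at most

$$\big(C\kappa\ln^3 (2q)\big)^q\big[\sigma^2\delta^{-2}\ln(1/\alpha)+\ln(R/\delta)\big]$$

replications in expectation, whatever the size and shape of the feasible region. For $\kappa\ge12$, we prove a lower bound on suitable cubes that matches this up to a factor depending only on $q$. Only simulation effort is counted.

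Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

General Terms: Algorithms; Theory

Additional Key Words and Phrases: Geometry of numbers, global optimization, ranking and selection

## 1. INTRODUCTION

A globally convergent algorithm for discrete optimization via simulation usually earns its guarantee by simulating every feasible solution infinitely often. The combined procedure of Pichitlamken and Nelson [2003], which joins the nested partitions of Shi and Ólafsson [2000] to sequential selection and hill climbing, is an example. Its authors observed good performance after only a small fraction of the solutions had been simulated, and they attributed the benefit of local search to the clustering of good solutions. Their convergence theorem does not explain these observations. It leaves open what clustering should mean, and how much simulation it can save.

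Later work has avoided exhaustive simulation in three main ways. The first is to settle for a local optimum, as COMPASS does [Hong and Nelson 2006]. The second is to assume convexity. Zhang et al. [2020] obtain global guarantees, at a cost polynomial in the dimension, for the special class of $L^\natural$-convex problems. Eckman et al. [2022] use convexity or Lipschitz continuity to screen out unsimulated solutions. Veselov et al. [2020] and Larson et al. [2021] treat general convex functions of integer variables without noise. The third way is hierarchical bandit optimization [Kleinberg et al. 2008; Bubeck et al. 2011; Bartlett et al. 2019]. It allows many local optima, but its bounds depend on how well a supplied metric or partition fits the response. Bull [2015] adapts within a family of partitions, and Hashimoto et al. [2018] learn level sets by classification.

In this article we define a measure of clustering that applies to every response surface and refers to no metric, neighborhood or partition. We then determine the simulation cost of a global guarantee in terms of it.

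The problem is

$$\max_{\mathbf x\in\Theta}\mu(\mathbf x),\tag{1}$$

where $\Theta$ is the nonempty set of integer points of a polytope in $\mathbb R^q$. Only solutions in $\Theta$ can be simulated. Replications are independent, and an output $Y$ at $\mathbf x$ satisfies

$$\mathrm E\,e^{\lambda(Y-\mu(\mathbf x))}\le e^{\lambda^2\sigma^2/2}\quad\text{for all real }\lambda.\tag{2}$$

Normal outputs with variances at most $\sigma^2$ qualify. We assume that $0\le\mu\le R$, and that $\sigma$ and $R$ are known. Throughout, $0<\delta\le R/2$ and $0<\alpha\le1/16$. Let $\mu^*$ be the optimal value. A solution is *$\delta$-good* if its mean is at least $\mu^*-\delta$. Write

$$S(a)=\{\mathbf x\in\Theta:\mu(\mathbf x)\ge a\}.$$

*Definition* 1.1. Let $\kappa\ge1$. The response $\mu$ is *$\kappa$-clustered* (at tolerance $\delta$) if there is an optimal solution $\mathbf x^*$ such that, for every $a\le\mu^*-\delta/2$,

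$$\Theta\cap\Big(\mathbf x^*+\frac1\kappa\big(\operatorname{conv}S(a)-\mathbf x^*\big)\Big)\subseteq S\Big(\frac{a+\mu^*}2\Big).\tag{3}$$

We call such a $\kappa$ a *cluster ratio* for $\mu$.

Thus, contracting the convex hull of a level set toward the optimum by the factor $\kappa$ halves the optimality gap. Concave responses are 2-clustered. Multiplying their gaps by arbitrary factors between 1 and $r$ leaves them $2r$-clustered. Every response is $\kappa$-clustered once $\kappa$ exceeds the largest range of a decision variable (see Section 4).

Let $C$ denote an absolute constant whose value may change between appearances, and put

$$\Psi=\frac{\sigma^2}{\delta^2}\ln\frac1\alpha+\ln\frac R\delta .$$

Given a cluster ratio $\kappa$, our procedure selects a $\delta$-good solution with probability at least $1-\alpha$, using at most $(C\kappa\ln^3(2q))^q\Psi$ expected replications. For $\kappa\ge12$, there are cubes on which any procedure with this guarantee needs $\frac1{32}(\kappa/12)^q\Psi$. Hence, for fixed $q$ and $\kappa\ge12$, the minimax cost has exact order $\kappa^q\Psi$. The noise term is the cost of ranking and selection among $\kappa^q$ systems [Mannor and Tsitsiklis 2004; Even-Dar et al. 2006], however large $\Theta$ may be.

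The procedure, *Nested Hulls* (NH), maintains the convex hull of some solutions that have been verified to reach a given level. The hull supplies the geometry for the next experimental design, and the level is raised repeatedly. Three difficulties have to be overcome.

First, a hull may become too thin to support an integer design. We then partition into lower-dimensional slices. This step comes from integer programming [Lenstra 1983; Kannan and Lovász 1988; Dadush 2012], and we use the flatness theorem of Reis and Rothvoss [2023] to count the slices.

Second, each hull is only an approximation, and the errors must not accumulate. We show that one containment relation between the hull and $\mathbf x^*$ reproduces itself with no loss.

Third, verifying every design point would cost an extra factor of $\ln\kappa$. We fully verify only the few points that determine the hull. Our test uses slowly falling thresholds, an idea found in Grossman and Moshkovitz [2020].

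Section 2 describes NH and its components. Section 3 states its properties and the lower bound. Section 4 gives examples, and Section 5 concludes. Proofs not given in the text are in the appendixes.

## 2. NESTED HULLS

A *region* is a nonempty set $\tau=\Theta\cap F$, where $F$ is an affine subspace. We always take $F$ to be the affine hull of $\tau$, and write $d=\dim F$. For a $d$-dimensional polytope $B\subset F$ with centroid $\mathbf c$, define

$$D=B-B,\qquad K=\mathbf c+3D.$$

Sums and differences of sets are Minkowski sums and differences, so $D=\{\mathbf b-\mathbf b':\mathbf b,\mathbf b'\in B\}$. Notice that $B+2D\subseteq K$.

The *covering radius* $\rho(B)$ is the least $r$ such that $\mathbf p+r(B-\mathbf c)$ contains an integer point for every $\mathbf p\in F$. We also set

$$\gamma=\frac1{11\kappa},\qquad \beta(T)=\frac{\alpha\delta}{64\,q\,1089^q\,T}.\tag{4}$$

NH uses two screening routines, each applied to a list of solutions at a level $b$. FIND looks for one solution that reaches the level. HULL looks for enough such solutions to approximate their convex hull. Both are always run with tolerance $\varepsilon=T/16$ and error parameter $\beta=\beta(T)$, for the current value of $T$.

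**Procedure SEARCH($\tau$)**

(1) *Initialization.* If $\tau$ is a singleton, nominate its element and return. Otherwise set $V=\tau$, $a=0$ and $T=R$.

(2) *Raising the Level.* While $T>\delta/2$, let $B=\operatorname{conv}V$ and perform these steps:

&emsp;(a) *Partitioning.* If $\rho(B)>\gamma/2$, nominate an element of $V$. Call SEARCH on every nonempty intersection of $\Theta$ with a slice from Section 2.1, and return.

&emsp;(b) *Design.* Construct the design $X$ of Section 2.2.

&emsp;(c) *Detection.* Run FIND on $X\cap\Theta$ at level $a+3T/8$. If it accepts no solution, go to Step (e).

&emsp;(d) *Hull Update.* Run HULL on $X\cap\Theta$ at level $a+T/8$. If it succeeds, replace $V$ by its output and increase $a$ by $T/8$.

&emsp;(e) Replace $T$ by $7T/8$.

(3) *Nomination.* Nominate an element of $V$.

**Procedure NH**

(1) *Search.* Run SEARCH($\Theta$) and collect the nominees of all calls.

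(2) *Final Selection.* Set $a=0$ and $T=R$, and make any nominee the incumbent. While $T>\delta/2$, do the following. Run FIND on the nominees at level $a+T/8$. If it accepts a solution, make that solution the incumbent and increase $a$ by $T/8$. In either case, replace $T$ by $7T/8$.

(3) *Termination.* Return the incumbent.

### 2.1 Partitioning Scheme

We use the following result of Reis and Rothvoss [2023, Theorem 3]. There is a number $\Phi$, with $1\le\Phi\le C\ln^3(2q)$, that has this property. Let $\Lambda$ be a full-rank lattice and $B$ a convex body in a space of dimension at most $q$, and let $\rho$ be the covering radius of $B$ with respect to $\Lambda$. Then some orthogonal projection $\Pi$ of rank $j\ge1$ maps $\Lambda$ to a lattice and satisfies

$$\frac{\operatorname{vol}_j(\Pi B)}{\det(\Pi\Lambda)}\le\Big(\frac{\Phi}{\rho}\Big)^j.\tag{5}$$

Our *slices* are fibers of this projection.

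LEMMA 2.1. *If $\rho(B)>\gamma/2$, then for some $j\in\{1,\dots,d\}$ the integer points of $K$ lie in at most $(268\kappa\Phi)^j$ parallel affine subspaces of $F$ of dimension $d-j$.*

### 2.2 Design

When the covering radius is small, a short list of integer points meets every small copy of $B$ placed in $K$.

LEMMA 2.2. *If $\rho(B)\le\gamma/2$, there is a set $X\subset F\cap\mathbb Z^q$ such that*

(a) *$X$ meets $\mathbf p+\gamma(B-\mathbf c)$ for every $\mathbf p\in K$;*

(b) *$|X|\le(1408\kappa)^d$;*

(c) *every translate of $(3/\kappa)D$ contains at most $1088^d$ points of $X$.*

Only a small part of the design matters for correctness. Define

$$H=\mathbf x^*+\frac1\kappa\big(\operatorname{conv}(B\cup\{\mathbf x^*\})-\mathbf x^*\big),\qquad X^*=X\cap H.\tag{6}$$

The procedure does not know $X^*$. The next lemma shows that any new hull that roughly contains $X^*$ stays close to the optimum, in the same sense as the old hull.

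LEMMA 2.3. *Let $X$ be as in Lemma 2.2, and suppose that $\mathbf x^*\in B+2D$. Then $X^*$ affinely spans $F$ and has at most $1088^d$ elements. If $B'\subset F$ is a polytope, $D'=B'-B'$, and $X^*\subseteq B'+D'$, then $\mathbf x^*\in B'+2D'$.*

### 2.3 Sequential Screening

Consider a list of $n\ge1$ solutions, a level $b$, a tolerance $\varepsilon>0$ and an error parameter $\beta\le1/2$. Put $\bar r=\lceil\log_2 (2n)\rceil$. For $r=1,\dots,\bar r$, let

$$t_r=b+\frac{\varepsilon}{r+1},\qquad e_r=\frac{\varepsilon}{2(r+1)(r+2)},\qquad n_r=\max\Big\{1,\Big\lceil\frac{2\sigma^2}{e_r^2}\ln\frac{2^{r+1}}\beta\Big\rceil\Big\}.$$

To *test* a solution, take $n_r$ fresh replications in round $r$. Reject the solution at the first round whose sample mean is below $t_r$. Accept it if it passes all $\bar r$ rounds.

A *scan* tests members of the list in an adaptively chosen order, each at most once. FIND is the scan that stops at its first acceptance, or when the list is exhausted. A scan of an empty list accepts nothing.

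LEMMA 2.4. *Let $u=1+\sigma^2\varepsilon^{-2}\ln(1/\beta)$. In any scan:*

(a) *the probability of accepting some solution with mean below $b$ is at most $\beta$;*

(b) *any given solution with mean at least $b+\varepsilon$ is rejected with probability at most $\beta$;*

(c) *if the scan can accept at most $s\ge1$ solutions, its expected number of replications is at most $Csnu$, whatever the means are.*

### 2.4 Hull Update

HULL is a scan of a list contained in $F$. Let $V'$ be the set of solutions accepted so far, and write $B'=\operatorname{conv}V'$ and $D'=B'-B'$.

**Procedure HULL**

(1) *First Point.* Test solutions until one is accepted. If none is, report failure.

(2) *Simplex.* While some untested solution lies outside the affine hull of $V'$, test one that is farthest from that affine hull. If the resulting $V'$ does not span $F$, report failure.

(3) *Enlargement.* While some untested solution lies outside $B'+D'$, test one such solution. Then report success and return $V'$.

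LEMMA 2.5. *HULL accepts at most $C^d$ solutions. It succeeds if the solutions it does not reject span $F$. When it succeeds, every solution it has not rejected lies in $B'+D'$.*

## 3. PROPERTIES OF NESTED HULLS

Screening errors need to be controlled only in calls whose region contains $\mathbf x^*$, and at most $q$ of those calls perform any simulation. This leads to Lemma 3.1.

LEMMA 3.1. *If $\mu$ is $\kappa$-clustered, then with probability at least $1-\alpha/2$, SEARCH($\Theta$) nominates a $(\delta/2)$-good solution.*

THEOREM 3.2. *Let $\Theta$ be the nonempty set of integer points of a polytope in $\mathbb R^q$, let $0\le\mu\le R$, and assume (2). The expected number of replications taken by NH with parameter $\kappa\ge1$ is at most*

$$(C\kappa\Phi)^q\,\Psi,\qquad\text{where }\Phi\le C\ln^3(2q).\tag{7}$$

*If $\mu$ is $\kappa$-clustered, NH returns a $\delta$-good solution with probability at least $1-\alpha$.*

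For fixed $q$, neither term of this bound can be reduced.

THEOREM 3.3. *Let $\kappa\ge12$, $m=\lfloor\kappa/6\rfloor$ and $L=\lceil\log_2(R/\delta)\rceil$. Let $\Theta=\{1,\dots,N\}^q$, where $N$ is a multiple of $(3m)^L$, and let the outputs be normal with variance $\sigma^2$. Suppose a procedure selects a $\delta$-good solution with probability at least $1-\alpha$ for every $\kappa$-clustered $\mu:\Theta\to[0,R]$. Then, for some such $\mu$, its expected number of replications is at least*

$$\frac1{32}\Big(\frac{\kappa}{12}\Big)^q\,\Psi.\tag{8}$$

The value of $\kappa$ tells NH when it may stop. A good solution can be reached at the same order of cost without it. At stage $s=0,1,\dots$, run NH with parameter $2^s$. Then apply Final Selection to the outputs of stages $0,\dots,s$, with $\alpha2^{-s}$ in place of $\alpha$, and recommend the result.

COROLLARY 3.4. *Under the assumptions of Theorem 3.2, suppose that $\mu$ is $\kappa$-clustered for an unknown $\kappa$. With probability at least $1-2\alpha$, every recommendation from stage $\lceil\log_2\kappa\rceil$ onward is $(3\delta/2)$-good. The expected number of replications through that stage is at most $(C\kappa\Phi)^q\Psi$.*

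Because every response has a finite cluster ratio, Corollary 3.4 places no restriction on the shape of $\mu$. The tail condition can also be relaxed.

COROLLARY 3.5. *Replace (2) by the assumption that outputs at $\mathbf x$ have mean $\mu(\mathbf x)$ and variance at most a known $\sigma^2$. If the tests use medians of batch means, Theorem 3.2 holds with $\Psi$ replaced by*

$$\frac{\sigma^2}{\delta^2}\ln\frac1\alpha+\ln\frac R\delta\,\ln\frac R{\delta\alpha}.$$

*Remark* 3.6. Solutions proposed by any heuristic may be added to the nominees. Each adds at most $Cq\Psi$ to the bound on expected cost. With probability at least $1-\alpha/2$, the selected solution is within $\delta/2$ of the best nominee, whether or not the assumed $\kappa$ is valid (see Appendix C).

## 4. EXAMPLES

Write $G(\mathbf x)=\mu^*-\mu(\mathbf x)$ for the optimality gap.

PROPOSITION 4.1. *Let $\mathbf x^*$ be optimal.*

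(a) *Suppose $h\ge0$ is convex on $\operatorname{conv}\Theta$ and $h^\theta\le G\le r\,h^\theta$ on $\Theta$, where $\theta>0$ and $r\ge1$. Then $\mu$ is $(2r)^{1/\theta}$-clustered.*

(b) *If $\mu$ is the restriction of a concave function on $\operatorname{conv}\Theta$, it is 2-clustered.*

(c) *Suppose $G(\mathbf x)\le\ell\|\mathbf x-\mathbf x^*\|$ for a norm in which $\Theta$ has diameter $\Delta$. Then $\mu$ is $\max\{1,4\ell\Delta/\delta\}$-clustered.*

(d) *If every coordinate varies by at most $N$ over $\Theta$, then $\mu$ is $(N+1)$-clustered.*

PROOF. Put $t=\mu^*-a\ge\delta/2$. In (a), $h(\mathbf x^*)=0$ and $h\le t^{1/\theta}$ on $\operatorname{conv}S(a)$. Hence $h\le t^{1/\theta}/\kappa$ on the contracted hull, whose feasible points therefore have $G\le rt/\kappa^\theta=t/2$. For (b), apply (a) with $r=\theta=1$ and $h=\max\{\mu^*-\bar\mu,0\}$, where $\bar\mu$ is the concave extension. In (c), the feasible points of the contracted hull have $G\le\ell\Delta/\kappa\le\delta/4\le t/2$. In (d), its only integer point is $\mathbf x^*$. $\square$

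### 4.1 A Ridge

On $\{0,\dots,N\}\times\{0,\dots,2N\}$, let

$$\mu(\mathbf x)=5N-2|x_2-2x_1|-x_1.$$

Consider the neighborhood in which each coordinate changes by at most one. Every solution on the line $x_2=2x_1$ is a strict local optimum, so hill climbing can stop with a gap of $N$. The response is concave, however. NH therefore needs only $O(\sigma^2\delta^{-2}\ln(1/\alpha)+\ln(5N/\delta))$ expected replications.

### 4.2 A Rugged Response

On $\{-N,\dots,N\}^q$, let $G(\mathbf x)=\|\mathbf x\|_\infty$ when all coordinates are even, and let $G(\mathbf x)=2\|\mathbf x\|_\infty$ otherwise. Every even point with $\|\mathbf x\|_\infty\ge4$ is a strict local optimum. For large $N$, these points make up about a fraction $2^{-q}$ of $\Theta$. Nevertheless, the response is 4-clustered by Proposition 4.1(a). The same ratio applies if the norm is replaced by any other norm, however eccentric, and NH need not know which one.

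## 5. CONCLUSION

For a fixed number of integer decision variables, the worst-case simulation cost of a global guarantee is governed by the cluster ratio. It has order $\kappa^q[\sigma^2\delta^{-2}\ln(1/\alpha)+\ln(R/\delta)]$ for $\kappa\ge12$, and it does not involve the number of solutions or constraints.

Several questions remain. The upper and lower bounds differ by a factor $(C\Phi)^q$, so any improvement in (5) narrows the gap. We have not bounded the computation needed to construct designs and slices. Our constants were chosen to keep the proofs short, and we make no claim about empirical performance. Finally, widely separated clusters of nearly equal quality can make $\kappa$ large, and a finer measure might treat them more economically.

## APPENDIXES

### A. GEOMETRIC LEMMAS

We use two classical inequalities for a convex body $B$ of dimension $d$ with centroid $\mathbf c$. Let $M=(B-\mathbf c)\cap(\mathbf c-B)$. Then

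$$\operatorname{vol}(B-B)\le4^d\operatorname{vol}B,\qquad \operatorname{vol}M\ge2^{-d}\operatorname{vol}B.\tag{9}$$

The first is due to Rogers and Shephard [1957], and the second to Milman and Pajor [2000]. Also, $M\subseteq B-\mathbf c\subseteq D$, and both $M$ and $D$ are symmetric about the origin.

PROOF OF LEMMA 2.1. Translate by an integer point so that $F$ is a linear subspace. Since $F$ is spanned by integer points, $\Lambda=F\cap\mathbb Z^q$ has full rank in $F$. Let $\rho=\rho(B)$, and take $\Pi$ and $j$ from (5).

The translates of $\rho\Pi(B-\mathbf c)$ by $\Pi\Lambda$ cover $\Pi F$. This body therefore contains a measurable fundamental domain $E$ of $\Pi\Lambda$, of volume $\det(\Pi\Lambda)$. The sets $\mathbf z+E$, for $\mathbf z\in\Pi K\cap\Pi\Lambda$, are disjoint and lie in $\Pi\mathbf c+(3+\rho)\Pi D$. Apply (9) to $\Pi B$, and then (5), to obtain

$$|\Pi K\cap\Pi\Lambda|\le\frac{(3+\rho)^j4^j\operatorname{vol}_j(\Pi B)}{\det(\Pi\Lambda)}\le\big(4\Phi(1+3/\rho)\big)^j.$$

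Since $3/\rho<66\kappa$, this is at most $(268\kappa\Phi)^j$. The fibers over these points are the required slices. $\square$

PROOF OF LEMMA 2.2. Choose a maximal set $Z\subseteq K$ in which no two distinct points differ by an element of $(\gamma/2)M$. The sets $\mathbf z+(\gamma/4)M$, for $\mathbf z\in Z$, are disjoint and lie in $\mathbf c+4D$. By (9), $\operatorname{vol}D\le8^d\operatorname{vol}M$. Hence

$$|Z|\le(128/\gamma)^d=(1408\kappa)^d.$$

Because $\rho(B)\le\gamma/2$, we can choose an integer point $\mathbf y(\mathbf z)\in\mathbf z+(\gamma/2)(B-\mathbf c)$ for each $\mathbf z\in Z$. Let $X$ be the set of these points. This proves (b).

By maximality, for each $\mathbf p\in K$ there is a $\mathbf z\in Z$ in $\mathbf p+(\gamma/2)M$. Then $\mathbf y(\mathbf z)\in\mathbf p+\gamma(B-\mathbf c)$, which proves (a).

Finally, $3/\kappa=33\gamma$. If $\mathbf y(\mathbf z)\in\mathbf w+33\gamma D$, then $\mathbf z+(\gamma/4)M\subseteq\mathbf w+34\gamma D$. Comparing volumes, at most $(136\cdot8)^d=1088^d$ points $\mathbf z$ have this property. This proves (c). $\square$

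PROOF OF LEMMA 2.3. The hypothesis gives $\mathbf x^*-\mathbf b\in3D$ for every $\mathbf b\in B$. Thus $\mathbf x^*\in K$ and $H\subseteq\mathbf x^*+(3/\kappa)D$. Lemma 2.2(c) gives the bound on $|X^*|$.

For $\mathbf b\in B$, the point $(1-11\gamma)\mathbf x^*+10\gamma\mathbf b+\gamma\mathbf c$ is a convex combination of points of $K$. By Lemma 2.2(a), $X$ contains a point

$$\mathbf y_{\mathbf b}\in(1-11\gamma)\mathbf x^*+10\gamma\mathbf b+\gamma B\subseteq H.$$

Fix a linear functional. For a compact set $A$, let $w(A)$ be the maximum of the functional on $A$ minus its minimum. Taking $\mathbf b$ to be a maximizer and then a minimizer over $B$, we find

$$w(X^*)\ge10\gamma\,w(B)-\gamma\,w(B)=9\gamma\,w(B).\tag{10}$$

This holds for every functional, so $X^*$ spans $F$.

If $X^*\subseteq B'+D'$, then $w(X^*)\le3w(B')$. With (10), this gives $3\gamma\,w(B)\le w(B')$ for every functional. The width function of a convex body is the support function of its difference body, so

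$$3\gamma D\subseteq D'.$$

Now apply Lemma 2.2(a) at $(1-\gamma)\mathbf x^*+\gamma\mathbf c$. It gives a point $\mathbf y=(1-\gamma)\mathbf x^*+\gamma\mathbf b$ of $X$, with $\mathbf b\in B$. This point lies in $H$, and hence in $X^*\subseteq B'+D'$. Moreover,

$$\mathbf x^*-\mathbf y=\gamma(\mathbf x^*-\mathbf b)\in3\gamma D\subseteq D'.$$

Therefore $\mathbf x^*\in B'+2D'$. $\square$

### B. SCREENING LEMMAS

PROOF OF LEMMA 2.4. We may suppose that the replications for all tests are generated in advance, so that each member of the list has a test outcome whether or not the scan uses it. Fix a solution with mean $\mu$, and let $\bar Y_r$ be its sample mean in round $r$. By (2),

$$\Pr\{|\bar Y_r-\mu|>e_r\}\le\beta2^{-r}.\tag{11}$$

If $\mu<b$, then $t_{\bar r}>\mu+e_{\bar r}$. Acceptance then has probability at most $\beta2^{-\bar r}\le\beta/n$, and summing over the list proves (a). If $\mu\ge b+\varepsilon$, then $t_r\le\mu-e_r$ for all $r$. Summing (11) over $r$ proves (b).

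For (c), we claim that rejection in round $r\ge2$ has probability at most $2^{1-r}$, for every value of $\mu$. Note that $t_{r-1}-t_r=2e_{r-1}$. If $\mu<t_{r-1}-e_{r-1}$, then (11) bounds the probability of passing round $r-1$. Otherwise $\mu\ge t_r+e_{r-1}\ge t_r+e_r$, and (11) bounds the probability of failing round $r$. This proves the claim.

Since $n_r\le Cr^5u$, the first $r$ rounds use at most $Cr^6u$ replications. The expected total spent on rejected solutions is therefore at most

$$Cnu\sum_{r\ge1}r^62^{1-r}\le Cnu.$$

Accepted solutions use at most $Cs\bar r^6u\le Csnu$ replications. $\square$

PROOF OF LEMMA 2.5. The last two assertions follow from the stopping rules. It remains to count acceptances when Step (3) is reached.

Let $\mathbf v_0,\dots,\mathbf v_d$ be the solutions accepted in Steps (1) and (2), in order. Let $h_i$ be the distance from $\mathbf v_i$ to the affine hull of its predecessors, and let $\mathbf f_i$ be the corresponding Gram–Schmidt unit vector. By the farthest-point rule, every solution $\mathbf y$ not rejected in these steps satisfies

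$$|\langle\mathbf y-\mathbf v_0,\mathbf f_i\rangle|\le h_i,\qquad i=1,\dots,d.$$

Throughout Step (3), $B'$ thus stays in a box of volume $2^d\prod_i h_i$. It begins as a simplex of volume $\prod_i h_i/d!$.

If $\mathbf y\notin B'+D'$, then $(\mathbf y+B')/2$ is disjoint from $B'$. Accepting $\mathbf y$ therefore multiplies the volume of $B'$ by at least $1+2^{-d}$. Every $2^d$ acceptances at least double the volume. In all, HULL accepts at most $d+1+2^d\log_2(2^dd!)\le C^d$ solutions. $\square$

### C. THE UPPER BOUND

The values of $T$ used in any loop exceed $\delta/2$ and decrease by the ratio $7/8$. Hence $\sum_T\delta/T\le16$, and (4) gives

$$\sum_T\beta(T)\le\frac{\alpha}{4q\,1089^q}.\tag{12}$$

PROOF OF LEMMA 3.1. The slices created by a call are disjoint and have smaller dimension. The calls whose regions contain $\mathbf x^*$ therefore form a chain, and at most $q$ of them have positive dimension.

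In such a call, say that the state is *valid* if $V\subseteq S(a)$ and at least one of the following holds:

(I) $a\ge\mu^*-\delta/2$;

(II) $\mu^*\le a+T$ and $\mathbf x^*\in B+2D$.

The initial state is valid because it satisfies (II).

Consider an iteration that starts in a valid state and does not partition. If (I) fails, call the points of $X^*$ *protected*. Otherwise no point is protected. When (I) fails, $V\cup\{\mathbf x^*\}\subseteq S(a)$ and $H\subseteq\operatorname{conv}\Theta$. All integer points of $\operatorname{conv}\Theta$ are feasible, so (3) gives

$$X^*\subseteq S\big((a+\mu^*)/2\big).\tag{13}$$

Say that a scan at level $b$ *errs* if it accepts a solution with mean below $b$, or rejects a protected solution with mean at least $b+T/16$. By Lemmas 2.3 and 2.4, the conditional probability that either scan of the iteration errs is at most

$$2(1+1088^q)\beta(T)\le2\cdot1089^q\beta(T).\tag{14}$$

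Suppose that neither errs. Then $V\subseteq S(a)$ is preserved. Condition (I) is also preserved, since $a$ never decreases. If (I) fails, then (II) holds and there are two cases.

*FIND accepts nothing.* It has then rejected every point of the nonempty set $X^*$. By (13), $(a+\mu^*)/2<a+7T/16$, so $\mu^*<a+7T/8$. The hull is unchanged, and (II) is preserved.

*FIND accepts a solution.* Then $\mu^*\ge a+3T/8$. By (13), every point of $X^*$ has mean at least

$$a+3T/16=(a+T/8)+T/16.$$

HULL therefore rejects no point of $X^*$. By Lemmas 2.3 and 2.5, it succeeds and $\mathbf x^*\in B'+2D'$. The sum $a+T$ is unchanged, so (II) is again preserved.

By (12) and (14), the probability that any scan errs along the chain is at most $\alpha/2$. Suppose that none does. A call that finishes its loop has $T\le\delta/2$, so (II) implies (I), and its nominee is $(\delta/2)$-good. A call that partitions while (I) holds also nominates a $(\delta/2)$-good solution. A call that partitions while (II) holds has $\mathbf x^*\in K$, so the chain continues. If the chain reaches a singleton, $\mathbf x^*$ itself is nominated. $\square$

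PROOF OF THEOREM 3.2. *Correctness.* Condition on the list of nominees, and fix a best nominee, with mean $\mu^\dagger$. By Lemma 2.4 and (12), with probability at least $1-\alpha/2$ no scan in Final Selection does either of the following: accept a solution with mean below $a+T/8$, or reject the fixed nominee while $\mu^\dagger\ge a+3T/16$.

On this event, the incumbent always has mean at least $a$, and $\mu^\dagger\le a+T$. Indeed, an acceptance leaves $a+T$ unchanged, and a scan without acceptance implies $\mu^\dagger<a+3T/16\le a+7T/8$. At termination, the incumbent is within $\delta/2$ of $\mu^\dagger$. Together with Lemma 3.1, this proves the guarantee.

*Cost.* Let

$$U=\sum_T\Big(1+\frac{256\sigma^2}{T^2}\ln\frac1{\beta(T)}\Big),$$

where $T$ runs over the values $R(7/8)^i$ that exceed $\delta/2$. There are at most $C\ln(R/\delta)$ terms. Number them $i=0,1,\dots$ from the smallest $T$. Then

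$$(\delta/2)(8/7)^i<T\le(\delta/2)(8/7)^{i+1},\qquad \ln\frac1{\beta(T)}\le\ln\frac1\alpha+C(q+i).$$

Summing gives $U\le Cq\Psi$.

Charge each nomination $U$ replications. By Lemmas 2.2, 2.4 and 2.5, the expected cost of a call of dimension $d$ is at most $(C_0\kappa)^dU$ for an absolute constant $C_0\ge268$. This includes its own nomination and excludes its descendants. The bound holds conditionally on the past, and for every $\mu$.

Put $A=C_0\kappa\Phi$. Let $W_d$ be the largest expected cost of a call of dimension at most $d$, now including its descendants. A call partitions at most once, so Lemma 2.1 gives

$$W_0=U,\qquad W_d\le A^dU+\max_{1\le j\le d}A^jW_{d-j}.$$

By induction, $W_d\le(d+1)A^dU$. By Lemma 2.4, Final Selection costs at most $CU$ per nominee in expectation. The total is therefore at most $Cq(q+1)A^q\Psi$, which implies (7). $\square$

PROOF OF COROLLARY 3.4. Let $s_0=\lceil\log_2\kappa\rceil$. Since $\mathbf x^*\in S(a)$, condition (3) remains true when $\kappa$ is increased. The run at stage $s_0$ thus returns a $\delta$-good solution with probability at least $1-\alpha$. The selection at stage $s$ loses more than $\delta/2$ with probability at most $\alpha2^{-s-1}$. A union bound gives the first assertion.

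The expected cost through stage $s_0$ is at most

$$\sum_{s\le s_0}\big[(C2^s\Phi)^q+Cq(s+1)^2\big]\Psi.$$

Since $2^{s_0}<2\kappa$, this has the stated form. $\square$

PROOF OF COROLLARY 3.5. In round $r$, use batches of size $\max\{1,\lceil4\sigma^2/e_r^2\rceil\}$. Let the number of batches be the least odd integer that is at least $8\ln(2^r/\beta)$. By Chebyshev's inequality, a batch mean is farther than $e_r$ from $\mu$ with probability at most $1/4$. By Hoeffding's inequality, the median of the batch means satisfies (11).

Lemma 2.4 then holds with $u=(1+\sigma^2/\varepsilon^2)\ln(1/\beta)$. Summing this quantity over $T$ as above gives at most $Cq$ times the expression in the corollary. The rest of the proof is unchanged. $\square$

### D. THE LOWER BOUND

PROOF OF THEOREM 3.3. Let $J=m^q$. Then $J\ge2$ and $J\ge(\kappa/12)^q$.

*A Clustered Family.* Set $Q_0=\Theta$ and $s_j=N/(3m)^j$. Given a cube $Q_j$ with $s_j$ points per side, where $j<L$, take its middle third in every coordinate. Divide this central cube into $J$ cubes with $s_{j+1}$ points per side, and choose one of them as $Q_{j+1}$. Define

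$$\mu=R(1-2^{-j})\ \text{ on }Q_j\setminus Q_{j+1}\quad(j<L),\qquad \mu=R\ \text{ on }Q_L.\tag{15}$$

Let $\mathbf x^*$ be an integer point nearest to the center of $Q_L$.

For $1\le j\le L$, every integer point at sup-norm distance less than $s_j/3$ from $\mathbf x^*$ belongs to $Q_j$. For $j<L$, this is because $\mathbf x^*$ lies in the middle third of $Q_j$. For $j=L$, it follows from $\lfloor(s_L-1)/3\rfloor\le\lfloor(s_L-1)/2\rfloor$.

Every nonempty level set $S(a)$ is one of the cubes $Q_j$. If $j=L$, condition (3) is immediate. If $j<L$, all points of $\operatorname{conv}Q_j$ are at distance less than $2s_j/3$ from $\mathbf x^*$. After contraction by $\kappa\ge6m$, they are at distance less than $s_{j+1}/3$. The integer points of the contracted hull thus lie in $Q_{j+1}$. Their gaps are at most $R2^{-j-1}\le(\mu^*-a)/2$. Hence (15) is $\kappa$-clustered.

*The Cost of Search.* Choose each $Q_{j+1}$ uniformly among its $J$ candidates. Since $R2^{-(L-1)}>\delta$, the $\delta$-good solutions are exactly those in $Q_L$.

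We reveal the cubes only as needed. Suppose $Q_0,\dots,Q_j$ have been revealed and the procedure simulates $\mathbf x$. Its mean is already determined unless $j<L$ and $\mathbf x$ lies in an unexamined candidate for $Q_{j+1}$. In that case, examine the candidate. If it is $Q_{j+1}$, reveal it and repeat at the next level. Otherwise record a *miss*, which determines $\mu(\mathbf x)$. Each replication causes at most one miss.

When the procedure stops, treat its selected solution in the same way. Then examine any remaining candidates in a fixed order until all cubes are revealed. At each moment, the next hidden cube is uniform among its unexamined candidates. The numbers of misses at the $L$ levels are therefore independent and uniform on $\{0,\dots,J-1\}$. By symmetry, their sum is at least $L(J-1)/2$ with probability at least $1/2$.

A correct selection reveals all remaining cubes without a miss. In that case every miss was caused by a replication. Averaged over the family, the expected number of replications is thus at least

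$$\Big(\frac12-\alpha\Big)\frac{L(J-1)}2\ge\frac{J}{16}\ln\frac R\delta.\tag{16}$$

*The Cost of Noise.* Assume $\sigma>0$. For each candidate $Q^{(i)}$ for $Q_1$, let $\mu_i$ equal $2\delta$ on $Q^{(i)}$ and zero elsewhere. This is the construction (15) with one level and height $2\delta\le R$, so $\mu_i$ is $\kappa$-clustered. So is $\mu_0\equiv0$. We may assume that the expected cost under $\mu_0$ is finite.

Let $n^{(i)}$ be the number of replications taken in $Q^{(i)}$. Let $p_i$ and $p_i'$ be the probabilities of selecting a solution outside $Q^{(i)}$ under $\mu_0$ and $\mu_i$, respectively. Then $p_i'\le\alpha$. The cubes are disjoint, so $p_i\ge1/2$ for at least $J-1\ge J/2$ indices.

The two output distributions agree outside $Q^{(i)}$. Inside it, their Kullback–Leibler divergence is $2\delta^2/\sigma^2$ per replication. For the indices just described, the change-of-measure inequality of Kaufmann et al. [2016, Lemma 1] gives

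$$\frac{2\delta^2}{\sigma^2}\,\mathrm E_0\,n^{(i)}\ge p_i\ln\frac{p_i}{p_i'}+(1-p_i)\ln\frac{1-p_i}{1-p_i'}\ge\frac12\ln\frac1\alpha-\ln2\ge\frac14\ln\frac1\alpha.$$

Summing over these indices, the expected cost under $\mu_0$ is at least

$$\frac J{16}\,\frac{\sigma^2}{\delta^2}\ln\frac1\alpha.\tag{17}$$

The larger of (16) and (17) is at least $J\Psi/32$, which proves (8). $\square$
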